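# Sampling Inequalities That Force Mistake Bounds: A Characterization of Strongly Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mistake bounds from online learning give covering number bounds, and hence generalization bounds, for regularized linear function classes. We prove a converse. We consider three guarantees known for Euclidean balls: a covering number bound that holds at all scales at once, the dimension-free form of Rudelson's inequality, and uniform convergence of the root mean square error on independent data. For every symmetric convex weight set, taken together with its replications, the best constant in each guarantee is determined up to universal factors by the smallest range of a strongly convex regularizer on the set. In particular, $\ell_2(X)$ satisfies the dimension-free Rudelson inequality exactly when the Banach space $X$ has an equivalent 2-uniformly smooth norm. Without replication, the covering or uniform convergence guarantee for a norm ball already forces a mistake bound of $\gamma^{-2-o(1)}$ at margin $\gamma$.

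**Keywords:** Covering Numbers, Mistake Bounds, Strong Convexity, Rudelson's Inequality, Martingale Type

## 1. Introduction

Suppose that inputs $x_1,\dots,x_n$ lie in a normed space, and that we predict with a linear function $w\cdot x$ whose weight is confined to a set $W$ by a regularization condition. When $W$ is a Euclidean ball, the generalization error does not depend on the dimension. Zhang (2002) asked which other conditions have this property and gave a general way to establish it. He ran a mistake-driven online algorithm on the sample until it reproduced a given $w$ to accuracy $\epsilon$, and counted the possible lists of mistakes. The argument needs a smooth potential function or, dually, a strongly convex regularizer.

Since the examples are independent and no adversary is present, one may suspect that strong convexity is needed only for the proof. The usual complexity measures support this suspicion. James (1978) constructed a nonreflexive Banach space of type 2. Its dual ball has Rademacher complexity $O(n^{-1/2})$. By Maurey's lemma and the entropy duality of Artstein et al. (2004), it also has logarithmic covering numbers $O(\epsilon^{-2}\ln n)$. In both respects it behaves like a Euclidean ball, although it has no finite mistake bound at small margins.

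We show that the basic sampling inequality of least squares does detect the difference. For a sample $X_1^n$, let

$$\kappa(X_1^n)=\max_i\|x_{(i)}\|\sqrt{\ln(ei)},$$

where $x_{(1)},x_{(2)},\dots$ are the inputs in order of decreasing norm. This ordering minimizes the maximum, and $\kappa\le\sqrt{\ln(en)}\max_i\|x_i\|$. With independent uniform signs $\sigma_i$, consider the inequality

$$\mathbb E\sup_{w\in W}\Big|\sum_i\sigma_i(w\cdot x_i)^2\Big|\le R\,\kappa(X_1^n)\,\sup_{w\in W}\Big(\sum_i(w\cdot x_i)^2\Big)^{1/2}.\tag{1}$$

For the Euclidean ball, Rudelson (1999) proved it with $\sqrt{\ln n}\max_i\|x_i\|$ in place of $\kappa$, and van Handel (2018) proved the dimension-free form (1). Guédon and Rudelson (2007) and Guédon et al. (2008) extended Rudelson's form to uniformly convex balls. The latter obtain the constant $C\lambda^4T_2$, where $\lambda$ is the 2-convexity constant and $T_2$ is the type 2 constant of the data space.

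These results give sufficient conditions. We determine the best constant in (1), up to universal factors, for every symmetric convex $W$ together with its replications. Its square is the smallest range of a strongly convex regularizer on $W$. The same quantity governs a multi-scale covering number and uniform convergence on independent data. For norm balls, we also obtain a converse without replication. To our knowledge, no converse of either kind was known.

Several ingredients come from earlier work.

- The correspondence between martingale inequalities and potentials is due to Pisier (1975). Srebro et al. (2011) developed it for online learning.
- For uniformly convex balls, multi-scale covering bounds go back to Talagrand's ellipsoid theorem (see Talagrand, 2014).
- Burstein et al. (2026a,b) keep a single potential while the accuracy decreases, in work on restricted isometry and on subsets of orthonormal systems. Our algorithm uses this device too.
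- Splitting a quadratic sum into level sets follows Bourgain (2014) and Haviv and Regev (2016).
- Turning a martingale in $X$ into a highly branching tree in $L_2(X)$ is familiar from work on the Szlenk index (see Lancien, 2006).

Section 2 defines the quantities to be compared and states the two main theorems. Section 3 derives the upper bounds from a mistake bound, and Section 4 proves the converses. Section 5 gives some consequences, and Section 6 discusses the scope of the results.

## 2. Covering Numbers

Let $\mathcal X$ be a finite-dimensional real normed space and $W\subset\mathcal X^*$ a nonempty compact set. The letters $c$ and $C$ denote positive universal constants.

**Definition 1** *A potential is a differentiable convex function $\Phi:\mathcal X\to\mathbb R$ such that $\Phi(0)=0$ and*

$$\Phi(z+x)\le\Phi(z)+\nabla\Phi(z)\cdot x+\tfrac12\|x\|^2\quad\text{for all }z,x.\tag{2}$$

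*Its regularizer is $g(w)=\sup_z[w\cdot z-\Phi(z)]$. We put $A(W)=\inf_\Phi\sup_{w\in W}g(w)$.*

By convex duality, these regularizers are the closed 1-strongly convex functions with minimum zero. Thus $A(W)$ measures how well the best strongly convex regularizer fits $W$.

An ordinary covering number concerns one accuracy. The following quantity, a version of Talagrand's $\gamma_{2,2}^2$, asks one prior to serve all accuracies.

**Definition 2** *For a probability measure $\mu$ on $\mathbb R^n$, let*

$$\ell_\mu(w,\epsilon)=-\ln\mu\{v:\ \max_i|v_i-w\cdot x_i|\le\epsilon\}.$$

*The multi-scale covering number is*

$$\Gamma(W,X_1^n)=\inf_\mu\sup_{w\in W}\int_0^\infty\epsilon\,\ell_\mu(w,\epsilon)\,d\epsilon.$$

The function $\ell_\mu(w,\cdot)$ is nonincreasing, and points more than $2\epsilon$ apart have disjoint $\epsilon$-balls. Hence the usual $\infty$-norm covering number satisfies $\ln\mathcal N_\infty(W,2\epsilon,X_1^n)\le2\Gamma/\epsilon^2$.

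We compare $A(W)$ with three constants that make no reference to online learning.

- $G(W)$ is the least constant such that $\Gamma(W,X_1^n)\le G\,\kappa(X_1^n)^2$ for all samples.
- $R(W)$ is the least constant such that (1) holds for all samples.
- $S(W)$ is the least constant such that, for all $n$ and all finitely supported distributions, an independent sample satisfies

$$\mathbb E\sup_{w\in W}\left|\big(\mathbb E_x(w\cdot x)^2\big)^{1/2}-\Big(\frac1n\sum_i(w\cdot x_i)^2\Big)^{1/2}\right|\le S\sqrt{\frac{\mathbb E\,\kappa(X_1^n)^2}{n}}.$$

The *$m$-fold replication* $W_m=W^m$ averages $m$ predictors, each applied to its own input. It acts on $\mathcal X^m$, with

$$w\cdot x=\frac1m\sum_{j=1}^m w^j\cdot x^j,\qquad\|x\|^2=\frac1m\sum_{j=1}^m\|x^j\|^2.$$

The potential $\frac1m\sum_j\Phi(z^j)$ shows that $A(W_m)\le A(W)$.

**Theorem 1** *If $W$ is convex and symmetric, then each of*

$$\sup_mG(W_m),\qquad\sup_mR(W_m)^2,\qquad\sup_mS(W_m)^2$$

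*lies between $cA(W)$ and $CA(W)$.*

For the second theorem, let $X$ be a nonzero Banach space and $W$ the unit ball of $X^*$. The constants $G,R,S$ are defined by the same formulas.

A binary tree of depth $s$ has an input $x_t(\omega_{<t})$ of norm at most 1 and a threshold $y_t(\omega_{<t})$ at each internal node. A set of weights *$\epsilon$-shatters* the tree if, for every $\omega\in\{\pm1\}^s$, it contains a $w$ with

$$\omega_t\big(w\cdot x_t(\omega_{<t})-y_t(\omega_{<t})\big)\ge\epsilon\qquad(1\le t\le s).$$

Let $d(\epsilon)$ be the largest depth of a tree that $W$ $\epsilon$-shatters. This is the sequential fat-shattering dimension of Rakhlin et al. (2015). The standard optimal algorithm of Littlestone (1988) makes at most $d(\gamma)$ mistakes on any sequence that some $w\in W$ classifies with margin $\gamma$.

**Theorem 2** *Let $W$ be the unit ball of $X^*$. If $G(W)<\infty$ or $S(W)<\infty$, then $X$ is superreflexive and $d(\gamma)\le\gamma^{-2-o(1)}$ as $\gamma\to0$.*

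We return to finite dimensions to recall the link between potentials and martingales. Let $h(z)=\max_{w\in W}w\cdot z$. A finite sequence $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})$ is called *predictable*. Define the finite number

$$T(W)=\sup\Big\{\mathbb E\,h\Big(\sum_t\sigma_tx_t\Big):\ (x_t)\text{ predictable},\ \mathbb E\sum_t\|x_t\|^2\le1\Big\}.$$

**Lemma 1 (Pisier)** $A(W)\le T(W)^2$.

**Proof** Let $V(z)$ be the supremum of $\mathbb Eh(z+\sum\sigma_tx_t)-\frac14\mathbb E\sum\|x_t\|^2$ over predictable sequences. Then $V$ is convex and $h\le V\le h+T(W)^2$. Prepending the step $x$ to nearly optimal sequences for $z+x$ and $z-x$ gives

$$V(z+x)+V(z-x)-2V(z)\le\tfrac12\|x\|^2.$$

For a subgradient $\xi$ at $z$ we have $V(z-x)\ge V(z)-\xi\cdot x$, so $V(z+x)\le V(z)+\xi\cdot x+\frac12\|x\|^2$. Thus $V-V(0)$ is a potential. Its regularizer is at most $V(0)\le T(W)^2$ on $W$. ■

## 3. Covering Number Bounds from Mistake Bounds

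In this section $W$ need not be convex or symmetric. Fix a potential with $g\le A$ on $W$, where $A>0$. Put $\ell_i=\ln(ei)$. After reordering and rescaling the inputs, we may assume that $\kappa=1$ and $\|x_i\|^2\le1/\ell_i$. Fix $B\ge\sqrt{2A}$ and let $\epsilon_k=2^{-k}B$.

Given $w\in W$, start at $z_0=0$ and run the following stages $k=1,2,\dots$.

> Set $z=z_{k-1}$. While some $i$ has $|(w-\nabla\Phi(z))\cdot x_i|>\epsilon_k$, take the first such $i$, let $s$ be the sign of this error, and replace $z$ by $z+s\epsilon_k\ell_ix_i$. Call the final point $z_k$.

Each update is a *mistake*. The *$k$-record* of $w$ lists the pairs $(i,s)$ of each of the first $k$ stages. It determines $z_k$ and $\hat w_k=\nabla\Phi(z_k)$. Let $\Lambda_k$ be the sum of $\ell_i$ over the mistakes of stage $k$, and put

$$\lambda_k=2k+2\sum_{r\le k}\Lambda_r.$$

As in Zhang (2002), progress is measured by $M(z)=\Phi(z)-w\cdot z+g(w)\ge0$. Write $D_k=M(z_{k-1})-M(z_k)$.

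**Lemma 2** *Every stage terminates, and the following statements hold.*

*(a) $|(w-\hat w_k)\cdot x_i|\le\epsilon_k$ for all $i$ and all $k\ge0$.*

*(b) $\epsilon_k^2\Lambda_k\le2D_k$ and $\sum_kD_k\le A$.*

*(c) The sum of $e^{-\lambda_k}$ over all $k\ge1$ and all $k$-records is at most 1. For each $w$, $\sum_k\epsilon_k^2\lambda_k\le4B^2$.*

*(d) For $K\ge k$ and every $u\in\mathcal X$,*

$$\hat w_K\cdot u\le\Phi(z_k+u)-\Phi(z_k)+3\sum_{k<r\le K}D_r.$$

**Proof** By (2), a mistake on $x_i$ changes $M$ by at most

$$-\epsilon_k^2\ell_i+\tfrac12\epsilon_k^2\ell_i^2\|x_i\|^2\le-\tfrac12\epsilon_k^2\ell_i.$$

Since $M\ge0$ and $M(0)\le A$, this proves termination, (b), and (a) for $k\ge1$. Also, $A\ge g(w)\ge t(w-\hat w_0)\cdot x-t^2\|x\|^2/2$ for every real $t$. Therefore

$$|(w-\hat w_0)\cdot x|\le\sqrt{2A}\,\|x\|,\tag{3}$$

which gives (a) for $k=0$.

The sum of $e^{-2\ell_i}$ over all pairs $(i,s)$ is less than $1/2$. Hence the sum of $e^{-2\Lambda}$ over all possible lists for one stage is at most 2. The first sum in (c) is thus at most $\sum_{k\ge1}2^ke^{-2k}<1$. The second is at most

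$$2B^2\sum_kk4^{-k}+\frac83\sum_r\epsilon_r^2\Lambda_r\le\frac89B^2+\frac{16}3A\le4B^2.$$

For (d), convexity gives $\Phi(z_k+u)\ge\Phi(z_K)+\hat w_K\cdot(z_k+u-z_K)$. Rearranging,

$$\hat w_K\cdot u\le\Phi(z_k+u)-\Phi(z_k)+[M(z_k)-M(z_K)]+(\hat w_K-w)\cdot(z_K-z_k).$$

The bracket equals $\sum_{k<r\le K}D_r$. By (a) and (b), the last term is at most $\epsilon_K\sum_{k<r\le K}\epsilon_r\Lambda_r\le2\sum_{k<r\le K}D_r$. ■

Part (c) says that all accuracies together cost no more than a constant times the bound for one accuracy.

**Theorem 3** *If $g\le A$ on $W$, then $\Gamma(W,X_1^n)\le140A\,\kappa(X_1^n)^2$.*

**Proof** Take $B=\sqrt{2A}$. For every $k\ge1$ and every $k$-record arising from $W$, put mass $e^{-\lambda_k}$ on $(\hat w_k\cdot x_i)_{i\le n}$. Normalize to obtain $\mu$. By Lemma 2(c), normalization only increases the masses.

For $\epsilon\ge\epsilon_k$ we have $\ell_\mu(w,\epsilon)\le\lambda_k$. The integral over $(0,B)$ is therefore at most $\frac32\sum_k\epsilon_k^2\lambda_k\le6B^2$. Since $\lambda_1\le16$, the integral over $(B,3B)$ is at most $64B^2$. For $\epsilon\ge3B$ the integrand vanishes by Lemma 2(a). ■

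The next theorem is a stronger form of (1). It allows Lipschitz transformations, and its right side involves the norm of the individual predictor.

**Theorem 4** *Assume $g\le A$ on $W$. Let $\varphi_i:\mathbb R\to[0,\infty)$ be 1-Lipschitz, let $f_i(w)=\varphi_i(w\cdot x_i)$, and put $b=\max_i\sup_Wf_i$. For $t\ge1$, with probability at least $1-2e^{-t}$ over the signs, every $w\in W$ satisfies*

$$\Big|\sum_i\sigma_if_i(w)^2\Big|\le C\big(\sqrt A\,\kappa(X_1^n)+b\sqrt t\big)\Big(\sum_if_i(w)^2\Big)^{1/2}.$$

**Proof** See Appendix A. ■

Now consider a loss $\varphi(w\cdot x,y)^2$, where $\varphi\ge0$ is 1-Lipschitz in its first argument. This includes the squared loss. Up to scaling, it includes every nonnegative loss with a Lipschitz derivative (Srebro et al., 2010, Lemma 2.1). Let $\mathcal L(w)$ be the risk and $\hat{\mathcal L}(w)$ the empirical risk on $n$ independent examples.

**Corollary 1** *Assume $g\le A$ on $W$, and let $b_n^2=\mathbb E\max_{i\le n}\sup_{w\in W}\varphi(w\cdot x_i,y_i)^2$ be finite. Then*

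$$\mathbb E\sup_{w\in W}\Big|\sqrt{\mathcal L(w)}-\sqrt{\hat{\mathcal L}(w)}\Big|\le C\,\frac{\sqrt A\;\mathbb E\kappa(X_1^n)+b_n}{\sqrt n}.$$

**Proof** Let $f_i(w)$ and $f_i'(w)$ be the values of $\varphi$ on two independent samples. Write $U=\|f\|_2$ and $U'=\|f'\|_2$. Put $\Xi=\sup_w|\sum\sigma_if_i^2|/U$, with $0/0=0$, and define $\Xi'$ in the same way. Integrating Theorem 4 gives $\mathbb E\,\Xi\le C(\sqrt A\,\mathbb E\kappa+b_n)$.

Exchange the $i$th examples of the two samples whenever $\sigma_i=-1$, and call the resulting norms $U_\sigma$ and $U_\sigma'$. Since $U_\sigma^2+U_\sigma'^2=U^2+U'^2$,

$$|U_\sigma^2-U_\sigma'^2|\le\Xi U+\Xi'U'\le(\Xi+\Xi')(U_\sigma+U_\sigma').$$

The exchange preserves the joint law, so $\mathbb E\sup_w|U-U'|\le2\mathbb E\,\Xi$. By Jensen's inequality, the same bound holds for $\mathbb E\sup_w|U-\mathbb EU|$.

Finally, fix $w$. Deleting the $i$th term lowers $U$ by at most $f_i^2/U$. The Efron–Stein inequality gives $\operatorname{Var}U\le\mathbb E\sum_if_i^4/U^2\le b_n^2$. Since $\mathbb EU^2=n\mathcal L(w)$, we obtain $0\le\sqrt{n\mathcal L(w)}-\mathbb EU\le b_n$. ■

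If $W$ is symmetric, applying (3) to $w$ and $-w$ gives $|w\cdot x|\le\sqrt{2A}\|x\|$. Take $\varphi(t)=|t|$ in Theorem 4 and Corollary 1. Together with Theorem 3, this yields

$$G(W),\ R(W)^2,\ S(W)^2\ \le\ CA(W).\tag{4}$$

Since $A(W_m)\le A(W)$, the upper bounds in Theorem 1 follow.

## 4. Mistake Bounds from Covering Numbers

Both converses use one configuration. Put $v_k=2^k$ and $q_k=2^{5v_k}$. Consider the rooted tree of depth $L$ in which each node at depth $k-1$ has $q_k$ children. The number $N_k$ of nodes at depth $k$ satisfies

$$N_{k-1}\le2^{5v_k},\qquad\sum_{j\le k}v_jN_j\le2^{11v_k}.$$

Write $|\pi|$ for the depth of a node, and $\pi\preceq a$ if $\pi$ lies on the path to the leaf $a$.

**Definition 3** *A tree pattern in $W$ with heights $\delta_1,\dots,\delta_L$ consists of an input $x_\pi$ with $\|x_\pi\|\le1$ for each nonroot node and a weight $w_a\in W$ for each leaf, such that*

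$$w_a\cdot x_\pi=\begin{cases}\delta_{|\pi|}&\text{if }\pi\preceq a,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3** *Suppose $W$ contains a tree pattern, and let $H=\sum_k\delta_k^2$. Then $G(W)\ge H/40$ and $S(W)^2\ge H/40$. Moreover,*

$$R(W)\,\sup_{w\in W}\Big(\sum_\pi(w\cdot x_\pi)^2\Big)^{1/2}\ge H/6.$$

**Proof** Form a list containing $v_k$ copies of $x_\pi/\sqrt{v_k}$ for each node $\pi$ of depth $k$, ordered by depth. An entry of depth $k$ has index $i\le2^{11v_k}$, so $\ln(ei)\le9v_k$. Thus the list has $\kappa\le3$.

*Covering numbers.* Fix $\mu$ and choose a leaf $a$ uniformly. Suppose $2\epsilon<|\delta_k|/\sqrt{v_k}$. On the entries of depth $k$, the predictions of $w_a$ depend only on the ancestor of $a$ at that depth. Their $\epsilon$-neighborhoods are disjoint for different ancestors. Jensen's inequality gives

$$\mathbb E_a\ell_\mu(w_a,\epsilon)\ge\ln N_k=\sum_{j\le k}\ln q_j.$$

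Using the largest such $k$, we obtain

$$\mathbb E_a\ell_\mu(w_a,\epsilon)\ge\sum_k\mathbf 1\{2\epsilon<|\delta_k|/\sqrt{v_k}\}\ln q_k.$$

Integration yields $\Gamma\ge\sum_k\delta_k^2\ln q_k/(8v_k)\ge0.4H$. Hence $G\ge H/40$.

*Random signs.* Mark a node if all its copies receive the sign $+1$. Marks are independent and have probability at least $e^{-2v_k}$ at depth $k$. The probability that some internal node has no marked child is at most

$$\sum_k2^{5v_k}\exp(-q_ke^{-2v_k})\le\sum_k2^{5v_k}\exp(-4^{v_k})<\tfrac12.\tag{5}$$

Outside this event there is a path of marked nodes. For its leaf $a$, the signed sum of squares in (1) equals $H$. This gives the assertion about $R$.

*Independent samples.* Let $n$ be twice the length of the list. Give each entry probability $1/n$, and give the zero vector the remaining probability. Mark a node if none of its copies is sampled. At depth $k$ this has probability $(1-v_k/n)^n\ge e^{-2v_k}$.

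Occupancy counts are negatively associated (Dubhashi and Ranjan, 1998). In particular, the probability that several nodes are all sampled is at most the product of the individual probabilities. Hence (5) applies again. With probability at least $1/2$, some $w_a$ vanishes on the entire sample, whereas $\mathbb E_x(w_a\cdot x)^2=H/n$.

Let $Z_k$ count the sampled entries of depth at most $k$. Then $\mathbb EZ_k\le2^{11v_k}$. Ordering the sample by depth, with the zero vectors last, gives

$$\kappa^2\le9+\sum_k\frac{Z_k2^{-11v_k}}{v_k}.$$

Thus $\mathbb E\kappa^2\le10$, and $S^2\ge H/40$. ■

**Proof of Theorem 1** It remains to prove the lower bounds. Let $T=T(W)$, which we may assume positive. Choose a predictable sequence $x_1,\dots,x_L$ and a function $w(\sigma)\in W$ such that

$$\sum_t\alpha_t^2\le1,\qquad\mathbb E\sum_t\sigma_t\,w(\sigma)\cdot x_t\ge T/2,\qquad\text{where }\alpha_t^2=\mathbb E\|x_t\|^2.$$

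Let $\Omega$ be the set of assignments $\omega$ of a sign to each nonroot node. Index the coordinates of $W_m$ by $\Omega$, so $m=|\Omega|$. Write $\pi|j$ for the ancestor of $\pi$ at depth $j$. For a node $\pi$ of depth $t$ and a leaf $a$, define

$$x_\pi(\omega)=\frac{\omega_\pi}{\alpha_t}\,x_t(\omega_{\pi|1},\dots,\omega_{\pi|t-1}),\qquad w_a(\omega)=w(\omega_{a|1},\dots,\omega_{a|L}).$$

If $\alpha_t=0$, take $x_\pi=0$. Then $\|x_\pi\|\le1$ and $w_a\in W_m$.

If $\pi\not\preceq a$, the sign $\omega_\pi$ is independent of every other sign in $w_a(\omega)\cdot x_\pi(\omega)$. Hence $w_a\cdot x_\pi=0$. If $\pi\preceq a$, the value is a number $\delta_t$ depending only on $t$, with $\alpha_t\delta_t=\mathbb E[\sigma_t\,w(\sigma)\cdot x_t]$. We have a tree pattern with $\sum_t\alpha_t\delta_t\ge T/2$. By Cauchy–Schwarz, $H\ge T^2/4$.

Now let $\sum_\pi c_\pi^2\le1$ and order the nodes by depth. Then $\sum_\pi c_\pi x_\pi(\omega)$ is a signed sum of a predictable sequence whose expected squared norms sum to at most 1. Consequently,

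$$\sup_{w\in W_m}w\cdot\sum_\pi c_\pi x_\pi=\mathbb E_\omega h\Big(\sum_\pi c_\pi x_\pi(\omega)\Big)\le T.$$

Taking the supremum over $c$ gives $\sup_{w\in W_m}\sum_\pi(w\cdot x_\pi)^2\le T^2$. Lemma 3 now yields

$$G(W_m)\ge T^2/160,\qquad S(W_m)^2\ge T^2/160,\qquad R(W_m)\ge T/24.$$

Lemma 1 completes the proof. ■

Replication supplied the large branching numbers in this construction. For a norm ball, we can obtain them from the shattered tree itself, by grouping many of its levels into one. In the rest of this section, $W$ is the unit ball of $X^*$ and $0<\delta<1$.

**Lemma 4** *Suppose the weights $(w_\omega)_{\omega\in\{\pm1\}^s}$ realize the paths of an $\epsilon$-shattered tree, and $s\ge4d(\epsilon/\delta)$. Then at least $e^{s/8}$ of them are at pairwise distances greater than $\delta$.*

**Proof** We use the tree form of Sauer's lemma (compare Ben-David et al., 2009). If a set of paths contains no complete binary subtree with $d+1$ branching levels, it has at most $\sum_{i\le d}\binom si$ elements. This follows by induction on $s$: at most one of the two halves below the root can contain a subtree with $d$ branching levels.

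Consider the paths whose weights lie in a given ball of radius $\delta$. After translation and rescaling, any complete subtree of these paths is $(\epsilon/\delta)$-shattered by $W$. Their number is therefore at most

$$\sum_{i\le s/4}\binom si\le2^se^{-s/8}.$$

The balls of radius $\delta$ around a maximal separated subset contain all the weights. The claim follows. ■

The next lemma is a finite substitute for a weak limit. Its splitting argument follows the construction of good sets by Malliaris and Shelah (2014).

**Lemma 5** *Assume $d(\tau)<\infty$ for all $\tau>0$. For every integer $N\ge1$ there is an integer $J$ with the following property. Let $P\subset W$ consist of $J$ points at pairwise distances greater than $\delta$. Then there is $\bar w\in\operatorname{conv}P$ such that, for any $N$ inputs $x_i$ of norm at most 1 and any subspace $F\subset X^*$ of dimension at most $N$, some $w\in P$ satisfies*

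$$\max_i|(w-\bar w)\cdot x_i|\le1/N,\qquad\operatorname{dist}(w-\bar w,F)>\delta/4.\tag{6}$$

**Proof** Put $\tau=1/(6N)$. Suppose there are $x,y$, with $\|x\|\le1$, such that each of the conditions $w\cdot x\le y-\tau$ and $w\cdot x\ge y+\tau$ holds for at least a fraction $\tau$ of the current set. One of these two subsets has strictly smaller $\tau$-shattering depth than the current set. Pass to that subset and repeat. We stop at a set $P'$ with $|P'|\ge\tau^{d(\tau)}J$. Let $\bar w$ be its mean.

For each $x$ of norm at most 1, the lower and upper $\tau$-quantiles of $w\cdot x$ on $P'$ are less than $2\tau$ apart. Less than a fraction $2\tau$ of the values lie outside these quantiles, and all values lie in $[-1,1]$. Every value between the quantiles is therefore within $6\tau$ of $\bar w\cdot x$. Thus the first condition in (6) fails for less than a third of $P'$.

For each $w$ that violates the second condition, choose a point of $F$ within $\delta/4$ of $w-\bar w$. These points have norm at most 3 and are more than $\delta/2$ apart. By volume comparison, there are at most $(1+12/\delta)^N$ of them. It suffices to choose $J$ with $\tau^{d(\tau)}J\ge2(1+12/\delta)^N$. ■

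**Proof of Theorem 2** By Lemma 3, there is a finite $H_0$ such that every tree pattern in $W$ has $H\le H_0$.

*Step 1 (superreflexivity).* If $X$ is not superreflexive, a theorem of James (1972) gives, for every $N$, vectors $x_1,\dots,x_N$ and functionals $w_1,\dots,w_N$ in the unit balls with

$$w_i\cdot x_j=\tfrac12\mathbf 1\{i\le j\}.$$

Number the leaves lexicographically. The leaves below a node $\pi$ form an interval $[i,j]$. Put $x_\pi=(x_j-x_{i-1})/2$, with $x_0=0$. This gives a tree pattern of arbitrary depth with all heights $1/4$, a contradiction.

Thus $X$ and $X^*$ are superreflexive. Averaging the weights of an $\epsilon$-shattered tree over subtrees gives a binary tree in $W$ in which each node is the midpoint of two children at least $2\epsilon$ apart. In a superreflexive space such trees have bounded depth (James, 1972). Hence $d(\epsilon)<\infty$ for all $\epsilon>0$.

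*Step 2 (points of high order).* Fix $\delta$, and let $L$ be the least integer with $L(\delta/8)^2>H_0$. Let $N$ be large in terms of $L$ and $\delta$, as required in Step 3, and take $J$ from Lemma 5.

Say that every point of $W$ has order 0. Say that $\bar w\in W$ has order $k$ if, for every choice of inputs and subspace as in Lemma 5, some point $w$ of order $k-1$ satisfies (6).

Put $s=4d(\epsilon/\delta)$. Binary search along one direction shows that $s\to\infty$ as $\epsilon\to0$. Take $\epsilon$ small enough that $e^{s/8}\ge J$. We claim that a nonempty convex subset of $W$ that $\epsilon$-shatters a tree of depth $ks$ contains a point of order $k$.

The case $k=0$ is immediate. For $k\ge1$, each path $\omega$ through the first $s$ levels defines a convex subset, namely the weights that satisfy the inequalities along $\omega$. By induction it contains a point $w_\omega$ of order $k-1$. Lemma 4 gives $J$ separated points among the $w_\omega$. Lemma 5 gives a point of order $k$ in their convex hull, proving the claim.

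*Step 3 (a tree pattern).* Suppose $d(\epsilon)\ge Ls$. By Step 2 there is a point $w_\varnothing$ of order $L$. Enumerate the nonroot nodes of the tree in Definition 3, with parents before children. We require $N$ to exceed their number.

At a node $\pi$ with parent $\pi^-$, apply the definition of order to $w_{\pi^-}$. Use the previously chosen inputs, and let $F$ be the span of the previously chosen weights. We obtain $w_\pi$ of order $L-|\pi|$. Its increment $\Delta_\pi=w_\pi-w_{\pi^-}$ is at most $1/N$ in absolute value on each earlier input and has distance greater than $\delta/4$ from $F$.

Since $F$ is finite-dimensional, this distance is the norm of $\Delta_\pi$ on the annihilator of $F$ in $X$. We can therefore choose $x_\pi$ of norm at most 1, annihilated by $F$, with $\Delta_\pi\cdot x_\pi=\delta/4$.

The matrix $(\Delta_\pi\cdot x_{\pi'})$ differs entrywise from $(\delta/4)I$ by at most $1/N$, and its size depends only on $L$. For large $N$, inverting it gives linear combinations $\tilde x_\pi$ of the inputs with

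$$\|\tilde x_\pi\|\le2,\qquad\Delta_\pi\cdot\tilde x_{\pi'}=\tfrac\delta4\mathbf 1\{\pi=\pi'\},\qquad w_\varnothing\cdot\tilde x_\pi=0.$$

Since $w_a=w_\varnothing+\sum_{\pi\preceq a}\Delta_\pi$, the inputs $\tilde x_\pi/2$ and weights $w_a$ form a tree pattern with heights $\delta/8$. This contradicts the choice of $L$.

*Step 4 (iteration).* We have shown that, for all sufficiently small $\epsilon$,

$$d(\epsilon)\le4L\,d(\epsilon/\delta),\qquad L\le1+64H_0/\delta^2.$$

Iterating gives

$$\limsup_{\epsilon\to0}\frac{\ln d(\epsilon)}{\ln(1/\epsilon)}\le\frac{\ln(4+256H_0/\delta^2)}{\ln(1/\delta)}.$$

The right side tends to 2 as $\delta\to0$. ■

## 5. Some Consequences

A norm is *2-uniformly smooth with constant $\beta$* if

$$\|z+x\|^2+\|z-x\|^2\le2\|z\|^2+2\beta^2\|x\|^2\quad\text{for all }z,x.$$

Let $T^{(2)}(X)$ be the supremum of $(\mathbb E\|\sum\sigma_tx_t\|^2)^{1/2}$ over predictable sequences with $\mathbb E\sum\|x_t\|^2\le1$. Iterating the displayed inequality gives $T^{(2)}(X)\le\beta$. Pisier (1975) proved that $T^{(2)}(X)$ is finite exactly when $X$ has an equivalent 2-uniformly smooth norm.

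**Corollary 2** *For every Banach space $X$, the best constant in (1) for the dual ball of $\ell_2(X)$ lies between $T^{(2)}(X)/24$ and $CT^{(2)}(X)$. In particular, (1) holds in $\ell_2(X)$ if and only if $X$ has an equivalent 2-uniformly smooth norm.*

**Proof** By the Hahn–Banach theorem, we may work in finite-dimensional subspaces. Summing over coordinates gives $T^{(2)}(\ell_2(X))=T^{(2)}(X)$. For a dual ball we have $T\le T^{(2)}$, so Lemma 1 and (4) give the upper bound.

For the lower bound, fix a finite-dimensional $\mathcal X\subset X$. Repeat the proof of Theorem 1 with $T^{(2)}(\mathcal X)$ in place of $T$, choosing $w(\sigma)$ to be a norming functional with $\mathbb E\|w(\sigma)\|^2\le1$. The weights $w_a$ then lie in the dual ball of $\mathcal X^m$, and $H\ge T^{(2)}(\mathcal X)^2/4$. Also, $\|\sum c_\pi x_\pi\|\le T^{(2)}(\mathcal X)$ whenever $\sum c_\pi^2\le1$. Lemma 3 gives $R\ge T^{(2)}(\mathcal X)/24$. Finally, $\mathcal X^m$ embeds isometrically in $\ell_2(X)$. ■

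If the weight norm is 2-uniformly convex with constant $\lambda$, then the data norm is 2-uniformly smooth with the same constant (Ball et al., 1994). We therefore obtain (1) with $R\le C\lambda$. This replaces the factor $\lambda^4T_2\sqrt{\ln n}\max_i\|x_i\|$ of Guédon et al. (2008) by $\lambda\kappa$.

The two families studied by Zhang (2002) fit directly into Section 3.

- For inputs in $\ell_p$, $2\le p<\infty$, and weights with $\|w\|_q\le a$, where $1/p+1/q=1$, take $\Phi(z)=\|z\|_p^2/(2(p-1))$. Then $A=(p-1)a^2/2$.
- For inputs in $\ell_\infty$ and probability vectors with relative entropy at most $A$ from a prior $\nu$, take $\Phi(z)=\ln\sum_j\nu_je^{z_j}$.

In both cases, Theorem 3 gives $\ln\mathcal N_\infty(W,\epsilon,X_1^n)\le CA\kappa^2/\epsilon^2$, and Corollary 1 controls the risk for smooth losses.

The converse separates these families from the space of James (1978). Let $X$ be any nonsuperreflexive space, and let $H$ be arbitrarily large. Lemma 3 and Step 1 give a sample size $n$ and a distribution on the unit ball with $\mathbb E\kappa^2\le10$ and the following property. With probability at least $1/2$, some weight in the dual ball fits the zero target exactly on the sample, yet has squared risk at least $H/n$. In a Hilbert space, Corollary 1 rules this out once $H$ exceeds a universal constant.

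## 6. Discussion

The mistake bound method loses only a constant factor for the guarantees studied here. Whenever one of them holds for a symmetric convex class and its replications, there is a potential from which the method recovers it. For a norm ball alone, a covering or uniform convergence guarantee yields an online algorithm whose mistake bound has the same exponent as the perceptron's.

Three limitations should be noted. First, the converses use inputs of unequal norms, as measured by $\kappa$. We do not prove a converse for the weaker inequalities with $\sqrt{\ln n}\max_i\|x_i\|$. Second, the lower bounds concern uniform convergence over the constraint set. They exhibit a bad interpolating weight, but do not show that every learning algorithm fails. Third, Theorem 2 loses $o(1)$ in the exponent, and we leave open whether this loss is necessary without replication.

## Appendix A. Proof of Theorem 4

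Rescale the inputs and the functions $\varphi_i$ so that $\kappa=1$. Use the algorithm of Section 3 with $B=\max(\sqrt{2A},b)$. By symmetry, it suffices to bound $\sum_i\sigma_if_i^2$ from above with failure probability $e^{-t}$. Write $\|f\|=(\sum_if_i(w)^2)^{1/2}$.

**Step 1 (level sets).** Let $I_k$ consist of the indices $i$ for which $k\ge1$ is the first stage with $\varphi_i(\hat w_k\cdot x_i)>2\epsilon_k$. The $k$-record determines $I_k$. By Lemma 2(a), every index with $f_i>0$ belongs to exactly one $I_k$, and

$$\epsilon_k<f_i\le6\epsilon_k\quad(i\in I_k),\qquad\sum_k\epsilon_k^2|I_k|\le\|f\|^2.\tag{7}$$

For $k=1$, the upper bound uses $f_i\le B$.

Group the indices into $P_j=\{i:2^j\le\ell_i<2^{j+1}\}$, $j\ge0$. Put $K_j=2^{j+3}$, and write $K(i)=K_j$ for $i\in P_j$. Since $|P_j|\le e^{2^{j+1}}$,

$$\sum_i\epsilon_{K(i)}^2\le B^2\sum_je^{-9\cdot2^j}\le B^2.\tag{8}$$

Let $J_k=\{i\in I_k:k\le K(i)\}$. An index outside all the $J_k$ has $f_i\le3\epsilon_{K(i)}$. By (8) and Cauchy–Schwarz, these indices contribute at most $3B\|f\|$.

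**Step 2 (cells).** Define $\Theta_k(w)=\sum_{r>k}D_r/r$. Lemma 2(b) gives $\sum_{k\ge1}\Theta_k\le A$. Let $\bar\Theta_k$ be the smallest of $\epsilon_0^2,\dots,\epsilon_k^2$ that is at least $\Theta_k$. Then

$$\sum_k\bar\Theta_k\le\sum_k(4\Theta_k+\epsilon_k^2)\le3B^2.\tag{9}$$

A *$k$-cell* is a class of weights in $W$ with the same $k$-record and the same $\bar\Theta_k$. Each record has at most $k+1$ cells. The quantities $z_k,J_k,\lambda_k,\bar\Theta_k$ are constant on a cell.

**Step 3 (the linear process on a cell).** Fix a $k$-cell $\mathcal C$ with $J_k\ne\varnothing$. For $\theta>0$, set

$$u_j=\frac{2^j}{\theta}\sum_{i\in J_k\cap P_j}\sigma_ix_i.$$

For every $j$ with $J_k\cap P_j\neq\varnothing$, apply Lemma 2(d) with $K=K_j$ and $u=u_j$, and multiply by $\theta2^{-j}$. Note that $\sum_{j:K_j\ge r}2^{-j}\le16/r$. Summing over $j$ and using Lemma 2(a), we find that every $w\in\mathcal C$ satisfies

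$$\sum_{i\in J_k}\sigma_i\,w\cdot x_i\le\sum_{i\in J_k}\epsilon_{K(i)}+\theta\sum_j2^{-j}[\Phi(z_k+u_j)-\Phi(z_k)]+48\theta\bar\Theta_k.$$

The right side does not depend on $w\in\mathcal C$. Apply (2) one sign at a time, using $\|x_i\|^2\le2^{-j}$ on $P_j$. This bounds the expectation of the middle term by $|J_k|/(2\theta)$. Optimizing $\theta$ gives

$$\mathbb E\sup_{w\in\mathcal C}\sum_{i\in J_k}\sigma_i\,w\cdot x_i\le\sum_{i\in J_k}\epsilon_{K(i)}+10\sqrt{\bar\Theta_k|J_k|}.\tag{10}$$

**Step 4 (contraction and concentration).** Put $Y_{\mathcal C}=\sup_{w\in\mathcal C}\sum_{i\in J_k}\sigma_if_i(w)^2$. By (7), on $\mathcal C$ we may replace $\varphi_i^2$ by $\min(\varphi_i,6\epsilon_k)^2$, which is $12\epsilon_k$-Lipschitz.

The contraction principle states that $\rho$-Lipschitz maps of the coordinates increase the expected supremum of a Rademacher sum by at most a factor $\rho$ (Ledoux and Talagrand, 1991, Theorem 4.12). Hence $\mathbb EY_{\mathcal C}$ is at most $12\epsilon_k$ times the right side of (10).

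Changing one sign changes $Y_{\mathcal C}$ by at most $72\epsilon_k^2$. By the bounded differences inequality, with failure probability at most $e^{-t-\lambda_k-k}$,

$$Y_{\mathcal C}\le\mathbb EY_{\mathcal C}+51\epsilon_k^2\sqrt{|J_k|(t+\lambda_k+k)}.$$

Since $k+1\le e^k$, Lemma 2(c) shows that this holds for all cells and all $k$ with probability at least $1-e^{-t}$.

**Step 5 (summation).** On this event, fix any $w\in W$ and sum over the cells that contain it. Using $k\le\lambda_k$, we obtain

$$\sum_i\sigma_if_i^2\le3B\|f\|+12\sum_if_i\epsilon_{K(i)}+\sum_k\epsilon_k\sqrt{|J_k|}\Big(120\sqrt{\bar\Theta_k}+51\epsilon_k\sqrt{2\lambda_k}+51\epsilon_k\sqrt t\Big).$$

The second term is at most $12B\|f\|$ by (8). Apply Cauchy–Schwarz to the last sum, using (7), (9) and Lemma 2(c). A nonempty $J_k$ requires $\epsilon_k<b$, so the squares $\epsilon_k^2$ of those stages sum to at most $4b^2/3$. The total is at most $C(B+b\sqrt t)\|f\|$. Since $B\le\sqrt{2A}+b$ and $t\ge1$, the theorem follows. ■
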